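# BLOCKWISE ORACLE COMPLEXITY OF PARALLEL ALGORITHMS FOR MINIMIZING A PARTIALLY SEPARABLE STRONGLY CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sum of $p$ strongly convex block functions and of convex Lipschitz coupling terms, each of which is nonsmooth or has a Hölder gradient of exponent below one. For every coupling network we determine the vectors of block errors that cannot be avoided in $k$ parallel oracle rounds, in the worst case over the block dimensions. They are the vectors satisfying an explicit Hardy inequality, up to a factor depending only on the largest Hölder exponent and on the number of couplings that share a variable. One accelerated algorithm, which applies the Moreau-Yosida regularization to each coupling separately, is therefore optimal on all networks and in all monotone norms of the block errors. The lower bound allows randomization, free global communication, exact block minimization and low-dimensional synchronization steps. On $d$-dimensional grids with equal coupling constants and a common exponent $\nu$, every maximum-norm accuracy is attainable in a number of rounds independent of $p$ if and only if $\nu\ge (d-2)/(d+2)$.

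*2020 Mathematics Subject Classification*: 90C25, 90C60, 68W10, 31C45.

*Key words*: Parallel algorithm, oracle complexity, Moreau-Yosida regularization, strong convexity, partial separability, Hardy inequality.

## 1. Introduction

The parallel variable distribution (PVD) algorithm of Ferris and Mangasarian [8] and the parallel variable transformation (PVT) algorithm of Fukushima [9] alternate two phases. First $p$ processors solve subproblems in part of the variables, and then a small global subproblem combines their results. Pang and Xia [19] carried this scheme over to nonsmooth strongly convex functions by applying it to the Moreau-Yosida regularization. Under additional assumptions they obtained a linear rate in the outer iterations.

Each evaluation of that regularization is, however, a minimization in all the variables. The basic questions about parallel nonsmooth minimization therefore remain. If only parts of the function can be regularized, how accurate can each processor's block be after $k$ rounds? Does this accuracy survive when $p$ grows? What do regularization and global synchronization contribute? We answer these questions for the problem

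$$\min_x\ f(x)=\sum_{i=1}^p f_i(x_i)+\sum_{e\in E}h_e(x_e).\tag{1.1}$$

Processor $i$ owns the block $x_i$, a vector of any finite dimension. The *network* $E$ is a finite family of subsets of $\{1,\dots,p\}$, each with at least two members. The *coupling* $h_e$ depends on $x_e=(x_{ie})_{i\in e}$, where $x_{ie}$ is a possibly empty subvector of $x_i$. The minimizer is denoted by $x^*$.

For $0\le\nu<1$, let $\mathcal C(\nu,M)$ be the class of finite convex functions $h$ with

$$\|g\|\le M,\qquad \|g-g'\|\le 2M^{1-\nu}\|z-z'\|^\nu\qquad (g\in\partial h(z),\ g'\in\partial h(z')).$$

Here $0^0=1$, so $\mathcal C(0,M)$ consists of all $M$-Lipschitz convex functions. Put

$$s=s(\nu)=\frac{2(1+\nu)}{1-\nu}\in[2,\infty).$$

The following assumptions hold throughout.

**(A1)** Each $f_i$ is proper, closed and strongly convex with modulus 1. It may be nonsmooth and may contain constraints.

**(A2)** $h_e\in\mathcal C(\nu_e,M_e)$. We write $s_e=s(\nu_e)$ and fix an integer $r\ge 1+\max_e s_e$.

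**(A3)** Each scalar variable occurs in at most $D$ couplings, where $D\ge1$.

The Moreau-Yosida regularization of $h$ is

$$h^\lambda(x)=\min_z\{h(z)+\tfrac1{2\lambda}\|z-x\|^2\}.$$

We need three properties. The first is classical [11].

**P1.** The function $h^\lambda$ is convex and has a $\lambda^{-1}$-Lipschitz gradient. Moreover, $g=\nabla h^\lambda(x)$ if and only if $g\in\partial h(x-\lambda g)$.

**P2.** Let $h\in\mathcal C(\nu,M)$, $g\in\partial h(z)$, $g'\in\partial h(z')$ and $\Gamma=h(z')-h(z)-\langle g,z'-z\rangle$. For every $\sigma\ge0$,

$$\sigma^2\|g-g'\|^2\le\Gamma+2\cdot 8^{s/2}M^2\sigma^s .$$

This is clear if $\nu=0$ or $g=g'$. Otherwise write $\|g-g'\|=4Mv$. The nonnegative function $h(\cdot)-h(z)-\langle g,\cdot-z\rangle$ decreases at rate at least $2Mv$ along the segment of length $Mv^{1/\nu}$ that leaves $z'$ in the direction $g-g'$. Hence $\Gamma\ge2M^2v^{1+1/\nu}$. If $v^{1/\nu-1}\ge8\sigma^2$, the left side of P2 is at most $\Gamma$. If not, then $v^2\le(8\sigma^2)^{s/2-1}$, and the left side is at most the last term.

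**P3.** If functions $h_j\in\mathcal C(\nu,M_j)$ act on disjoint sets of variables, their sum belongs to $\mathcal C(\nu,(\sum M_j^2)^{1/2})$.

This follows from Hölder's inequality, $\sum M_j^{2-2\nu}t_j^{2\nu}\le(\sum M_j^2)^{1-\nu}(\sum t_j^2)^\nu$.

We next specify the methods to be compared. A *subproblem* for a function $\varphi$ returns the minimizer and the minimum of $\varphi(x)+\langle y,x\rangle+\frac\sigma2\|x\|^2$. The method chooses $y$ and $\sigma$, with $\sigma>0$ if $\varphi$ is a coupling and $\sigma>-1$ otherwise. A method of *width* $W$ asks at most $W$ queries in each round, of the following kinds.

- **(O1)** The value and the least-norm subgradient, if there is one, of one $f_i$ or $h_e$ at a point.
- **(O2)** A subproblem for one $f_i$.
- **(O3)** A subproblem for $f$ on an affine subspace of dimension at most $W$.
- **(O4)** A subproblem for one $h_e$, that is, an evaluation of $h_e^\lambda$ and its gradient.
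- **(O5)** A subproblem for $f$ in which one block is free and the others range over an affine subspace of dimension at most $W$.

The *gradient model* allows (O1)–(O3), and the *MYR model* allows all five. The two phases of PVD are of types (O5) and (O3). The width is arbitrary, but does not depend on the block dimensions. The queries and the output may be any measurable functions of a random seed and of all answers from earlier rounds. In particular, communication is free. The network, the sets of variables and the constants in (A1)–(A3) are known.

**(D1)** For $\theta\in R^p_+$, let $\theta_e^+$ and $\theta_e^-$ be the maximum and the minimum of $\theta$ on $e$. Put $\delta_e=1-\theta_e^-/\theta_e^+$, with $\delta_e=0$ if $\theta_e^+=0$, and define

$$Q_k(\theta)=\sum_{e\in E}M_e^2\,\theta_e^+\,(\delta_e^{s_e}+\tau_e),\qquad 
\tau_e=\begin{cases}k^{-s_e}&\text{in the MYR model},\\ k^{1-s_e}&\text{in the gradient model}.\end{cases}$$

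Let $\mathcal H_k$ be the set of $a\in R^p_+$ such that

$$\sum_i\theta_i a_i^2\le Q_k(\theta)\qquad\text{for all }\theta\in R_+^p.\tag{1.2}$$

For a graph with a common exponent $\nu$, the substitution $\theta_i=\eta_i^s$ turns (1.2), up to constants, into the discrete Hardy inequality

$$\sum_i a_i^2\eta_i^s\le\sum_{e=\{i,j\}}M_e^2\big(|\eta_i-\eta_j|^s+\tau_e(\eta_i^s+\eta_j^s)\big).$$

Our main result is that, under (A1)–(A3), the set $\mathcal H_k$ describes the worst-case errors up to constants depending only on $r$ and $D$.

- The vector $(\|x_i-x_i^*\|)_i$ produced by a simple algorithm always lies in a constant multiple of $\mathcal H_k$ (Theorem 2.1).
- For every $a\in\mathcal H_k$ and every method there is a problem, with blocks of large dimension, on which all block errors are at least a constant times $a_i$ simultaneously, with probability at least $0.99$ (Theorem 3.1).

Thus global synchronization improves no worst-case guarantee by more than a constant factor. For a common exponent, $k$ MYR rounds are worth $k^{s/(s-1)}$ gradient rounds on every network. On three-dimensional grids with $M_e=1$ the critical exponent is $\nu=1/5$. At or above it, the number of rounds needed for a given maximum-norm accuracy is bounded independently of $p$. Below it, a small accuracy $\varepsilon$ takes order $(p/\varepsilon^2)^{1/s}$ MYR rounds, which exceeds the diameter of the grid by a power of $p$.

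The closest earlier results are of two kinds. The first concerns the objective gap or the Euclidean error of the whole vector. The optimal gradient rates are due to Nemirovski, Yudin and Nesterov [16, 17]. For Lipschitz couplings, accelerated splitting methods give a squared error $O(k^{-2})$ [3, 4], and lower bounds of this type appear in [18, 23]. Lower bounds for parallel and distributed methods are given in [1, 5, 6, 21], and [13] studies the communication cost of partially separable problems. When applied to one block of (1.1), a Euclidean upper bound grows with the size of the network.

The second kind concerns individual blocks. Rebeschini and Tatikonda [20] and Shin, Anitescu and Zavala [22] prove decay of sensitivity with graph distance for twice differentiable problems, the former using Green's functions of random walks. These results describe where the relevant data lie, whereas we count oracle rounds when all data are accessible. We know of no earlier matching oracle bounds for individual blocks or general norms on a prescribed network.

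Section 2 presents the algorithm and its error bound. Section 3 constructs a hard problem from any solution of (1.2). Section 4 derives the minimax rates, and an appendix proves a capacity estimate for grids.

## 2. Local MYR algorithm

The algorithm keeps a multiplier $y_{ie}$ for each subvector $x_{ie}$.

BASIC NOTATIONS

- $y_i=(y_{ie})_{e\ni i}$ and $y_e=(y_{ie})_{i\in e}$.
- $P_ix_i=(x_{ie})_{e\ni i}$, so that $\|P_i\|^2\le D$.
- $x_i(y_i)=\arg\min_{x_i}\{f_i(x_i)+\langle y_i,P_ix_i\rangle\}$.
- $\omega_t=r/(t+r-1)$ and $\lambda_t=D\omega_t$.

**Local MYR Algorithm**

**Step 0 Initialization.** Set $y^0=\bar y^0=0$, $\bar x^0=0$ and $t=1$.

**Step 1 Parallelization.** Put $\hat y^t=(1-\omega_t)\bar y^{t-1}+\omega_ty^{t-1}$. For each $i$ compute

$$x_i^t=x_i(\hat y_i^t),\qquad \bar x_i^t=(1-\omega_t)\bar x_i^{t-1}+\omega_tx_i^t .$$

If $t=k$, return $\bar x^k$.

**Step 2 Local synchronization.** For each $e$ compute

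$$y_e^t=\nabla h_e^{\lambda_t}(x_e^t+\lambda_ty_e^{t-1}).$$

In the gradient model, take $y_e^t\in\partial h_e(\bar x_e^t)$ instead.

**Step 3 Update.** Put $\bar y^t=(1-\omega_t)\bar y^{t-1}+\omega_ty^t$, increase $t$ by one and go to Step 1.

**End of the Local MYR Algorithm**

**Remarks.**

(i) The output takes $2k-1$ rounds. Each processor communicates only with its own couplings. The algorithm uses $r$ and $D$, but not the individual values $M_e$ and $\nu_e$.

(ii) The iteration is of a known type. It is the accelerated scheme of [2] applied to the dual problem, as in [3]. The gradient variant follows the primal-dual interpretation of acceleration in [12]. The new part is the weighted estimate below, which is modeled on Caccioppoli's inequality for elliptic equations.

In this section $C$ denotes constants depending only on $r$ and $D$. Put

$$A_t=\binom{t+r-1}{r},\qquad \alpha_t=A_t-A_{t-1}=\omega_tA_t,\qquad\beta_t=\lambda_t\alpha_t .$$

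Then $A_0=0$, $\beta_1=D$ and $A_k\bar x^k=\sum_t\alpha_tx^t$, where sums over $t$ run from $1$ to $k$. We have $\alpha_{t+1}/\alpha_t=(t+r-1)/t$, $\alpha_t\le t^{r-1}$ and $A_k\ge k^r/r!$. It follows that

$$\beta_t\le \frac{Dr\alpha_t}{t},\qquad \beta_{t+1}-\beta_t\le\frac{Dr^2\alpha_t}{t^2},\qquad
\sum_t\alpha_tt^{-q}\le CA_kk^{-q}\quad(0\le q\le r-1),\tag{2.1}$$

and that $1\le CA_k\tau_e$.

Since the couplings are finite, there are $y_e^*\in\partial h_e(x_e^*)$ with $x_i^*=x_i(y_i^*)$. Write

$$u^t=x^t-x^*,\qquad b^t=y^t-y^*,\qquad \Delta^t=y^t-y^{t-1},$$

and define

$$J_{ie}=\sum_t\Big(\frac{\beta_t}{2}\|\Delta_{ie}^t\|^2-\alpha_t\langle u_{ie}^t,b_{ie}^t\rangle\Big).$$

By P1 and (A2), $\|b_e^t\|\le2M_e$. The quantity $J_{ie}$ is the flux of error from coupling $e$ into block $i$. The next two lemmas give its balance at a block and at a coupling.

**Lemma 2.1.** *For each $i$, $\ \frac12\sum_t\alpha_t\|u_i^t\|^2\le\sum_{e\ni i}J_{ie}$.*

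Proof. We omit the index $i$. The function $\phi(y)=\max_x\{-f_i(x)-\langle y,Px\rangle\}$ is convex, with $D$-Lipschitz gradient $-Px(y)$. Moreover,

$$\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle\ge\tfrac12\|x(y)-x(y')\|^2,\tag{2.2}$$

because the left side is the excess of $f_i+\langle y',P\,\cdot\rangle$ at $x(y)$ over its minimum.

Let $B(y)=\phi(y)-\phi(y^*)-\langle\nabla\phi(y^*),y-y^*\rangle\ge0$, and let $\ell$ be its linearization at $\hat y^t$. The slope of $\ell$ is $-Pu^t$. Since $\bar y^t-\hat y^t=\omega_t\Delta^t$,

$$A_tB(\bar y^t)\le A_{t-1}\ell(\bar y^{t-1})+\alpha_t\ell(y^t)+\tfrac{\beta_t}2\|\Delta^t\|^2 .$$

Convexity gives $\ell(\bar y^{t-1})\le B(\bar y^{t-1})$, while (2.2) gives

$$\ell(y^t)=\ell(y^*)-\langle Pu^t,b^t\rangle\le-\tfrac12\|u^t\|^2-\langle Pu^t,b^t\rangle .$$

Sum over $t$ and use $B\ge0$. □

**Lemma 2.2.** *For each $e$ and all $\sigma_1,\dots,\sigma_k\ge0$,*

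$$\sum_{i\in e}J_{ie}+\sum_t\alpha_t\sigma_t^2\|b_e^t\|^2\le CM_e^2\Big(\sum_t\alpha_t\sigma_t^{s_e}+A_k\tau_e\Big).$$

Proof. We omit the index $e$.

*MYR model.* By P1, $y^t\in\partial h(z^t)$ with $z^t=x^t-\lambda_t\Delta^t$. Therefore

$$\sum_iJ_i=\sum_t\Big(\frac{\beta_t}2\big(\|b^{t-1}\|^2-\|b^t\|^2\big)-\alpha_t\langle b^t,z^t-x^*\rangle\Big).$$

Summation by parts and (2.1) bound this by

$$CM^2+\sum_t\alpha_t\big(Dr^2t^{-2}\|b^t\|^2-\langle b^t,z^t-x^*\rangle\big).$$

The inner product is the sum of the two nonnegative quantities $\Gamma$ of P2 associated with the pairs $(z^t,y^t)$ and $(x^*,y^*)$. Apply P2 with $\sigma^2=\sigma_t^2+Dr^2t^{-2}$, and then (2.1) with $q=s$.

*Gradient model.* Put

$$H(z)=h(z)-h(x^*)-\langle y^*,z-x^*\rangle,\qquad 
\Gamma_t(z)=h(z)-h(\bar x^t)-\langle y^t,z-\bar x^t\rangle .$$

From $\alpha_tu^t=\alpha_t(\bar x^t-x^*)+A_{t-1}(\bar x^t-\bar x^{t-1})$ we obtain

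$$\alpha_t\langle b^t,u^t\rangle=A_tH(\bar x^t)-A_{t-1}H(\bar x^{t-1})+\alpha_t\Gamma_t(x^*)+A_{t-1}\Gamma_t(\bar x^{t-1}).$$

The terms containing $H$ telescope to a nonnegative number. By P2,

$$\sigma_t^2\|b^t\|^2\le\Gamma_t(x^*)+CM^2\sigma_t^s .$$

For $t\ge2$ we have $\beta_t/A_{t-1}\le Ct^{-2}$ and $A_{t-1}\le t\alpha_t$. So P2 also gives

$$\tfrac{\beta_t}2\|\Delta^t\|^2\le A_{t-1}\Gamma_t(\bar x^{t-1})+CM^2\alpha_tt^{1-s}.$$

Finally, $\beta_1\|\Delta^1\|^2\le DM^2$. Sum these estimates and use (2.1) with $q=s-1$. □

**Theorem 2.1.** *Under (A1)–(A3), in either model, the algorithm satisfies*

$$\sum_i\theta_i\|\bar x_i^k-x_i^*\|^2\le C\,Q_k(\theta)\qquad\text{for all }k\ge1,\ \theta\in R_+^p,$$

*where $C$ depends only on $r$ and $D$.*

Proof. By Lemma 2.1,

$$\frac12\sum_{i,t}\theta_i\alpha_t\|u_i^t\|^2\le\sum_e\Big(\theta_e^-\sum_{i\in e}J_{ie}+\sum_{i\in e}(\theta_i-\theta_e^-)J_{ie}\Big).\tag{2.3}$$

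For $i\in e$ we have $0\le\theta_i-\theta_e^-\le\delta_e\theta_i$ and

$$\delta_e\|u_{ie}^t\|\,\|b_{ie}^t\|\le\frac1{4D}\|u_{ie}^t\|^2+D\delta_e^2\|b_{ie}^t\|^2 .$$

Since $\Delta^t=b^t-b^{t-1}$, (2.1) gives

$$\sum_t\beta_t\|\Delta_e^t\|^2\le CM_e^2+C\sum_t\alpha_tt^{-1}\|b_e^t\|^2 .$$

Hence the last inner sum in (2.3) is at most

$$\frac1{4D}\sum_{i\in e}\sum_t\theta_i\alpha_t\|u_{ie}^t\|^2+C\theta_e^+M_e^2A_k\tau_e+T_e,\qquad 
T_e=C\theta_e^+\sum_t\alpha_t\Big(\delta_e+\frac1t\Big)^2\|b_e^t\|^2 .$$

We claim that

$$\theta_e^-\sum_{i\in e}J_{ie}+T_e\le CA_kM_e^2\theta_e^+(\delta_e^{s_e}+\tau_e).\tag{2.4}$$

If $\delta_e\le1/2$, then $\theta_e^+\le2\theta_e^-$. Apply Lemma 2.2 with $\sigma_t$ a sufficiently large constant times $\delta_e+1/t$, and multiply by $\theta_e^-$. Then (2.4) follows from (2.1) and $k^{-s_e}\le\tau_e$.

If $\delta_e>1/2$, apply Lemma 2.2 with $\sigma_t=0$. In this case $\|b_e^t\|\le2M_e$ gives $T_e\le CA_kM_e^2\theta_e^+\delta_e^{s_e}$, so (2.4) holds again.

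By (A3), the terms with the factor $1/(4D)$ add up to at most half of the left side of (2.3). Thus $\sum_{i,t}\theta_i\alpha_t\|u_i^t\|^2\le CA_kQ_k(\theta)$. Jensen's inequality completes the proof. □

## 3. A lower bound for parallel methods

Fix the model, $k$ and $a\in\mathcal H_k$. We convert (1.2) into a flow that loses part of its mass on each coupling, and realize this flow as the optimality conditions of a problem (1.1). The flow enters through parts of the function that cannot be explored in $k$ rounds.

The devices for hiding these parts are known: a maximum of shifted linear forms [17], its smoothing [10], and alternating chains with random directions [1, 23]. The flow is what adapts them to a given network and a given vector of errors.

A *cell* $c$ is a group of $N$ variables $x_c$ in one block. It carries a unit vector $\xi_c\in R^N$ and a *target* $w_c>0$. Put $z_c=\langle\xi_c,x_c\rangle$, and let $x^\circ$ be the point with $x_c^\circ=w_c\xi_c$ for all $c$. In a term acting on several cells, $x$ denotes the vector of those cells, and

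$$S(x)=\max\{0,\|x\|-R\}.$$

The parameters $R,\Lambda>0$ and $\zeta\ge0$ will be chosen later, independently of $N$ and of the vectors $\xi_c$.

We use three kinds of terms. The first two belong to a coupling $e$ and have parameters $m>0$ and $0<\rho\le1/8$. For these we put $s=s_e$, $w=m\rho^{s/2}$ and $F=w/\rho$.

A *link* has a tail cell $c$ and a head cell $c'$ in two different blocks of $e$. It is the Moreau-Yosida regularization, with parameter $\rho^2$, of

$$F\max\{S(x),\ z_c-z_{c'}-\zeta\}.$$

Its targets are $w_c=(1+2\rho)w$ and $w_{c'}=w$. Put $g_c=F$ and $g_{c'}=-F$.

A *source* has cells $1,\dots,K$ in one block of $e$, where $K\le1/(4\rho)$. It is the regularization, with parameter $\rho^2$, of

$$F\max\{S(x),\ b_1-z_1,\dots,b_K-z_K\},\qquad b_l=w\big(1+\tfrac\rho2+3\rho(K-l)\big)\le2w .$$

For $l<K$ put $w_l=b_l/(1+\rho^2)$ and $g_l=-w_l$. For the last cell put $w_K=w$ and $g_K=-F/2$.

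A *junction* is a set $I$ of cells in one block $i$, together with the following term of $f_i$:

$$\Lambda\max\Big\{S(x),\ \max_{c,c'\in I}\Big(\frac{z_c}{w_c}-\frac{z_{c'}}{w_{c'}}-\zeta\Big)\Big\}.$$

The affine functions inside these maxima are called *forms*. A *load* is a cell that belongs to no link or source, and for it we put $g_c=0$. The *supply* of a cell is $\Phi_c=-w_c(w_c+g_c)$.

**Lemma 3.1.** *Links and sources belong to $\mathcal C(\nu_e,2m)$. If $\zeta=0$ and $R$ is large, their gradients at $x^\circ$ have the components $g_c\xi_c$. Moreover,*

$$\Phi_{\rm head}=m^2\rho^{s-1}(1-\rho),\qquad \Phi_{\rm tail}\ge-m^2\rho^{s-1}(1+6\rho).$$

*The last cell of a source has supply at least $m^2\rho^{s-1}/4$, and its other cells have supply zero.*

Proof. Write $\nu=\nu_e$. By P1 the gradient is bounded by $2F\le2m$, and its increment over a distance $t$ is at most

$$\min\{4F,\rho^{-2}t\}\le(4F)^{1-\nu}\rho^{-2\nu}t^\nu=(4m)^{1-\nu}t^\nu .$$

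Here we used $(s/2-1)(1-\nu)=2\nu$. This proves the first assertion.

Let $g=(g_c\xi_c)_c$. At the point $x^\circ-\rho^2g$ all forms vanish, and so does $S$ when $R$ is large. For a link it follows that $g$ is a subgradient of the unregularized function at this point. The same holds for a source, because $g_l\le 0$ and $\sum_l|g_l|\le2Kw+F/2\le F$. Now apply P1.

The supplies follow by substitution, since $wF=m^2\rho^{s-1}$ and $w^2=m^2\rho^s$. □

Each block receives one *main junction*. The *net supply* of a junction is the sum of the supplies of its cells.

**Lemma 3.2.** *There is $c_0\in(0,8^{-r}]$, depending only on $r$, with the following property. For $i\in e$ and $\gamma>0$, the collection of terms described below, called a generator, has $\sum m^2\le\gamma$ and supplies at least $c_0\gamma\tau_e$ to the main junction of block $i$. Its other junctions have nonnegative net supply.*

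Proof. In the gradient model, use one source in block $i$ with $K=k+1$, $\rho=1/(4K)$ and $m^2=\gamma$. Put its last cell in the main junction. The supply is at least $\gamma(8k)^{1-s}/4$.

In the MYR model, choose $j\in e\setminus\{i\}$ and put $K=2k$, $\rho=1/(8K)$ and $\mu=\gamma/(5K)$. Place junctions $I_0,\dots,I_K$ alternately in blocks $i$ and $j$, where $I_K$ is the main junction of $i$ and the others are new. Put in $I_0$ the cell of a one-cell source with $m^2=4\mu$. For $l=1,\dots,K$, add a link with tail in $I_{l-1}$, head in $I_l$ and $m^2=\mu(1-7\rho)^l$.

Then $\sum m^2\le(K+4)\mu\le\gamma$. The net supplies of $I_0,\dots,I_{K-1}$ are nonnegative, by Lemma 3.1 and the inequality $(1-7\rho)(1+6\rho)\le1-\rho$. Since $(1-7\rho)^K\ge1/8$, the last head supplies at least

$$\mu\rho^{s-1}/10=\gamma(16k)^{1-s}/(100k).\qquad\square$$

**Lemma 3.3.** *There is a finite collection of generators, of links between main junctions and of loads with the following properties. Let $h_e$ be the sum of the links and sources belonging to $e$, and let $f_i$ be $\frac12\|x_i\|^2$ plus the junction terms of block $i$. Then:*

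a. *(A1)–(A3) hold, with $D=1$.*

b. *If $a_i>0$, the main junction of block $i$ contains a load with target at least $(c_0/8)^{1/2}a_i$.*

c. *For fixed large $R$ and $\Lambda$, we have $\|x^*-x^\circ\|\to0$ as $\zeta\to0$, uniformly in $N$ and in the vectors $\xi_c$.*

Proof. Let $\mathbf 1_i$ denote the $i$th unit vector of $R^p$. Let $Z_e$ be the convex hull of the vectors

$$c_0\tau_e\mathbf 1_i\qquad\text{and}\qquad \rho^{s_e-1}\big((1-\rho)\mathbf 1_i-(1+6\rho)\mathbf 1_j\big),\tag{3.1}$$

where $i,j\in e$, $i\ne j$ and $0\le\rho\le1/8$. This set is compact.

Given $\theta\ge0$, choose distinct $i,j\in e$ with $\theta_i=\theta_e^+$ and $\theta_j=\theta_e^-$, and take $\rho=\delta_e/8$. The inner product of $\theta$ with the second vector is at least

$$\theta_e^+\rho^{s_e-1}(\delta_e-7\rho)=\theta_e^+(\delta_e/8)^{s_e}.$$

Its inner product with the first is $c_0\tau_e\theta_e^+$. So the support function of $Z=\sum_eM_e^2Z_e$ at $\theta$ is at least

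$$\frac{c_0}2Q_k(\theta)\ge\frac{c_0}2\sum_i\theta_ia_i^2 .$$

The separation theorem, applied to the closed convex set $Z-R_+^p$, now gives $v=\sum_eM_e^2v^e$ with $v^e\in Z_e$ and $v_i\ge c_0a_i^2/2$ for all $i$.

Write each $v^e$ as a finite convex combination of the vectors (3.1). For a nonzero vector with weight $\pi>0$, put $\gamma=\pi M_e^2/4$. If the vector is of the first kind, install a generator for block $i$ with this $\gamma$. If it is of the second kind, install a link with parameters $\rho$ and $m^2=\gamma$, with tail in the main junction of $j$ and head in that of $i$.

All links and sources use distinct cells. A block without cells receives one dummy variable, equal to zero in $x^\circ$. For each $e$ we have $\sum(2m)^2\le M_e^2$, so Lemma 3.1 and P3 prove (a).

Every junction has nonnegative net supply, and that of the main junction of $i$ is at least $v_i/4$. To each junction with positive net supply, add a load whose target is the square root of that supply. This proves (b) and makes every net supply zero.

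Let $\zeta=0$. For large $R$, the subdifferential of a junction term at $x^\circ$ contains $(\Phi_c\xi_c/w_c)_c$ whenever $\sum\Phi_c=0$ and $\sum|\Phi_c|\le2\Lambda$. Cells outside the junctions have $\Phi_c=0$. Since $w_c+g_c+\Phi_c/w_c=0$ for every cell, $0\in\partial f(x^\circ)$ when $\Lambda$ is large.

Passing to $\zeta>0$ changes $f$ uniformly by $O(\zeta)$, with a constant independent of $N$ and of the vectors $\xi_c$. Strong convexity gives (c). □

Fix $R$, $\Lambda$ and then $\zeta>0$ so that $\|x^*-x^\circ\|\le w_c/4$ for every load $c$. We say that a cell $c$ is *dark* at $x$ if

$$|z_c|<\varepsilon(1+\|x_c\|).$$

This is an open condition.

**Lemma 3.4.** *There is $\varepsilon\in(0,1/2]$, independent of $N$ and of the vectors $\xi_c$, for which the following statements hold.*

a. *If all cells of a link or junction are dark at $x$, deleting all its forms does not change its value at $x$.*

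b. *If the cells $l\ge n$ of a source are dark at $x$, deleting its forms with $l>n$ does not change its value at $x$.*

Proof. Deleting forms can only decrease a term. For a regularized term it therefore suffices to show that the deletion does not change the maximum at one point $x'$, the proximal point of $x$ for the reduced function.

(a) If the cells are dark, each form is at most $C'\varepsilon(1+\|x\|)-\zeta$, where $C'$ depends only on the targets. This is at most $S(x)$ when $C'\varepsilon\le1$ and $C'\varepsilon(1+R)\le\zeta$. This settles the case of junctions. For a link, $x'=tx$ with $0\le t\le1$, so the cells are dark at $x'$ as well.

(b) Here $\|x'-x\|\le\rho^2F=\rho w$. Let $l>n$. If $2\varepsilon(1+\|x\|)\le\rho w$, then

$$z_n(x')-z_l(x')\le3\rho w\le b_n-b_l,$$

so form $n$ dominates form $l$ at $x'$. Otherwise $\|x\|>\rho w/(2\varepsilon)-1$. For small $\varepsilon$ this implies

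$$b_l-z_l(x')\le3w+\varepsilon(1+\|x\|)\le\|x\|-w-R\le S(x').\qquad\square$$

**Theorem 3.1.** *Fix the network, the numbers $\nu_e$ and $M_e$, one of the two models, integers $k,W\ge1$ and a vector $a\in\mathcal H_k$. There are block dimensions such that, for every randomized method of width $W$, some problem satisfying (A1)–(A3) with $D=1$ has the following property. With probability at least $0.99$, the output $\tilde x$ after $k$ rounds satisfies*

$$\|\tilde x_i-x_i^*\|\ge c_1a_i\qquad\text{for all }i=1,\dots,p .$$

*The constant $c_1>0$ depends only on $r$.*

Proof. Use the problem of Lemma 3.3, with the $\xi_c$ independent and uniform on the unit sphere. Suppose that a random vector $x_c$ lies in a linear subspace of dimension at most $W+1$ that is independent of $\xi_c$. Markov's inequality, applied to the squared projection of $\xi_c$ on this subspace, gives

$$\Pr\big(|\langle\xi_c,x_c\rangle|>\varepsilon\|x_c\|\big)\le\frac{W+1}{\varepsilon^2N}.\tag{3.2}$$

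We define a simulated run of the method, in which each query is answered after certain forms have been deleted. Let $\hat x$ denote the query point for (O1), and the minimizer of the reduced subproblem otherwise. We show that (3.2) applies to $\hat x_c$ for every cell that Lemma 3.4 requires to be dark. Only terms of the queried function need to be considered.

*Gradient model.* In round $n$, delete all forms of links and junctions, and the forms $l>n$ of sources. By induction, the queries of round $n$ depend only on the seed and on the vectors $\xi_c$ of source cells with index below $n$. None of these cells is required to be dark.

For (O1) and (O3), $\hat x$ lies in an affine space of dimension at most $W$ determined by the query. For (O2), $\hat x$ is determined by the query, because the reduced $f_i$ involves no $\xi_c$. So (3.2) applies in all cases.

*MYR model.* Give the cells of the junction $I_l$ of a generator the *level* $l$, and give all cells of main junctions the level $2k$. In round $n$ put $t=2(n-1)$. Call a cell *exposed* if its level is below $t$. For a query (O5), the cells of level $t$ in the free block are exposed as well. Delete all forms of each link or junction without an exposed cell, and keep the other terms intact.

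Intact terms involve only levels at most $t+1$. So, by induction, the queries of round $n$ depend only on the seed and on the vectors of levels below $t$. Let $c$ be a cell of a term whose forms were deleted. Its level is at least $t$, so the query is independent of $\xi_c$. There are three cases.

1. The query is (O1) or (O3), or it is (O5) and $c$ lies outside the free block. Then $\hat x_c$ lies in a linear space of dimension at most $W+1$ determined by the query.
2. The query is (O2) or (O4). The terms of the queried function have disjoint cells. Hence the reduced subproblem does not involve $\xi_c$, and $\hat x_c$ is independent of $\xi_c$.
3. The query is (O5) and $c$ lies in the free block. Then its level is at least $t+1$, so it belongs to no source, and its junction has no exposed cell. If it belongs to a link, the other cell of that link lies in another block and has level at least $t$, so that cell is not exposed either. Again $\hat x_c$ is independent of $\xi_c$.

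Thus (3.2) applies in each case.

In both models, the simulated output $\tilde x$ is independent of the vectors $\xi_c$ of the loads in the main junctions. So (3.2) applies to these $\tilde x_c$ too. The number of events considered is bounded independently of $N$. For large $N$, with probability at least $0.99$, none of the exceptional events in (3.2) occurs.

In that case Lemma 3.4 shows that each reduced function, which is a minorant of the true one, agrees with it near $\hat x$. The simulated answers are therefore the true answers, and by induction the two runs coincide. For the load $c$ of the main junction of block $i$,

$$\|\tilde x_i-x_i^*\|\ge\|\tilde x_c-w_c\xi_c\|-\frac{w_c}4\ge w_c\sqrt{1-\varepsilon^2}-\frac{w_c}4\ge\frac{w_c}2 .$$

Lemma 3.3(b) gives the asserted inequalities with $c_1=(c_0/32)^{1/2}$. Averaging over the vectors $\xi_c$ yields one fixed problem on which they hold with probability at least $0.99$ over the seed. □

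## 4. Rate of convergence

Let $\mathcal N$ be a seminorm on $R^p$ that is monotone, in the sense that $\mathcal N(a)\le\mathcal N(a')$ whenever $0\le a\le a'$. Define

$$\operatorname{Err}_k(\mathcal N)=\inf_{\text{methods}}\ \sup_{f}\ \mathbb E\,\mathcal N\big((\|\tilde x_i-x_i^*\|)_i\big).$$

The infimum is over $k$-round methods of finite width. The supremum is over problems of all block dimensions that satisfy (A1)–(A3) on the given network.

**Theorem 4.1.** *In either model, with constants depending only on $r$ and $D$,*

$$\operatorname{Err}_k(\mathcal N)\asymp\max_{a\in\mathcal H_k}\mathcal N(a).$$

*The algorithm of Section 2 attains this order for all $\mathcal N$ simultaneously. In particular:*

a. *The minimax error of a single block $o$ is of order $\operatorname{cap}_k(o)^{1/2}$, where*

$$\operatorname{cap}_k(o)=\inf\{Q_k(\theta):\theta\ge0,\ \theta_o=1\}.$$

b. *The minimax Euclidean error is of order $(\sum_eM_e^2\tau_e)^{1/2}$.*

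c. *If all $\nu_e$ equal $\nu$, then $k$ rounds in the MYR model and $\lceil k^{s/(s-1)}\rceil$ rounds in the gradient model give minimax errors of the same order.*

Proof. For the upper bound, run $\lceil k/2\rceil$ iterations and use Theorem 2.1 together with $Q_{\lceil k/2\rceil}\le2^rQ_k$. The lower bound follows from Theorem 3.1 and the monotonicity of $\mathcal N$.

For (a), note that $t\mathbf 1_o\in\mathcal H_k$ exactly when $0\le t\le\operatorname{cap}_k(o)^{1/2}$. For (b), the choice $\theta\equiv1$ gives $\sum a_i^2\le\sum M_e^2\tau_e$. Equality is attained by assigning each $e$ to one of its blocks and letting $a_i^2$ be the sum of $M_e^2\tau_e$ over the couplings assigned to $i$. For (c), the two values of $\tau_e$ agree within a factor $2^r$. □

We now specialize to the grid $\{1,\dots,\ell\}^d$ with $\ell\ge2$ and $p=\ell^d$. The couplings join nearest neighbors, and $M_e=1$ and $\nu_e=\nu$ for all $e$. Write $\tau=\tau_e$ and $L=\tau^{-1/s}$. Thus $L=k$ in the MYR model and $L=k^{1-1/s}$ in the gradient model. Put

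$$\chi=\min\{\kappa,\tau p\},\qquad 
\kappa=\begin{cases}L^{d-s},&d<s,\\ (\log(1+L))^{1-s},&d=s,\\ 1,&d>s.\end{cases}$$

**Theorem 4.2.** *On this grid, for $2\le q\le\infty$, the minimax error in the norm $(p^{-1}\sum_i|a_i|^q)^{1/q}$ is of order*

$$\tau^{1/q}\chi^{1/2-1/q},$$

*with constants depending only on $d$, $\nu$ and $D$. In particular, the minimax error in the maximum norm tends to zero as $k\to\infty$ uniformly in $p$ if and only if*

$$\nu\ge\frac{d-2}{d+2}.$$

Proof. Take $r=\lceil s\rceil+1$. Lemma 5.1 below gives $\operatorname{cap}_k(o)\asymp\chi$ at every vertex. Hence each $a\in\mathcal H_k$ satisfies $\max a_i^2\le C\chi$ and $\sum a_i^2\le C\tau p$. These two inequalities give the upper bound.

For the lower bound, put $n=\max\{2,\lceil(\chi/\tau)^{1/d}\rceil\}$. Since $c\le\chi/\tau\le p$ for a constant $c>0$, we have $n\le\ell$ and $n^d\asymp\chi/\tau$. The grid contains $\lfloor\ell/n\rfloor^d\asymp p\tau/\chi$ disjoint cubes of side $n$.

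By Lemma 5.1, a vertex of such a cube has capacity at least $c'\chi$ within that cube, for a constant $c'>0$. Set $a_i^2=c'\chi$ at one vertex of each cube, and $a_i=0$ elsewhere. Adding the inequalities (1.2) for the cubes shows that $a\in\mathcal H_k$. Its norm has the stated order.

Finally, $\kappa\to0$ exactly when $d\le s$, which is equivalent to $\nu\ge(d-2)/(d+2)$. □

**Remarks.**

(i) For nonsmooth Lipschitz couplings on a grid, the minimax error in the maximum norm after $k$ MYR rounds has the following order.

| Dimension of the grid | Error |
|---|---|
| $d=1$ | $\min\{k^{-1/2},\ \sqrt p/k\}$ |
| $d=2$ | $\min\{(\log(1+k))^{-1/2},\ \sqrt p/k\}$ |
| $d\ge3$ | $\min\{1,\ \sqrt p/k\}$ |

The root mean square error is of order $1/k$ in all three cases, so the Euclidean theory does not distinguish them.

(ii) The critical value $1+\nu=2d/(d+2)$ is also the critical exponent for local boundedness of solutions of the singular parabolic $(1+\nu)$-Laplace equation [7].

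(iii) The algorithm of [19] requires an approximate proximal point of the whole objective. Suppose that this objective is of the form (1.1), with $M_e$-Lipschitz couplings and block modulus $c$, and is scaled so that $c+\lambda^{-1}=1$. Its proximal subproblem then satisfies (A1)–(A3), and every problem of Section 3 arises as such a subproblem at the origin. By Theorem 4.1(b), one evaluation to a small Euclidean accuracy $\epsilon$, from a cold start, takes order $(\sum M_e^2)^{1/2}/\epsilon$ MYR rounds in the worst case.

(iv) The dimensions in Theorem 3.1 depend on $k$, $W$, $a$ and the network data. We make no claim of optimality for blocks of fixed small dimension. Subproblems that free several whole blocks at once are also outside the two models.

## 5. Appendix

The following estimate is a discrete form of the classical formulas for the $s$-capacity of a ball [15]. We include a proof, using the method of random paths [14].

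**Lemma 5.1.** *On the grid of Theorem 4.2, $\operatorname{cap}_k(o)\asymp\min\{\kappa,\tau p\}$ for every vertex $o$, with constants depending only on $d$ and $s$.*

Proof. Put $\theta_i=\eta_i^s$. Since $1-t\le1-t^s\le s(1-t)$ on $[0,1]$,

$$Q_k(\theta)\asymp G(\eta)+\tau\sum_i\eta_i^s,\qquad G(\eta)=\sum_{\{i,j\}\in E}|\eta_i-\eta_j|^s .$$

Let $|i|$ denote the maximum-norm distance from $i$ to $o$.

The function $\eta\equiv1$ gives $\operatorname{cap}_k(o)\le C\tau p$. The bound $C\kappa$ follows by summing over the shells $|i|=j$, with

$$\eta_i=\begin{cases}\big(1-|i|/L\big)_+,&d<s,\\[2pt] \big(1-\log(1+|i|)/\log(1+\sqrt L)\big)_+,&d=s,\\[2pt] \big(1-|i|\big)_+,&d>s.\end{cases}$$

For the lower bound let $\eta_o=1$, and take a cube $B$ in the grid that contains $o$ and has side $n=\min\{\ell,\lceil L\rceil\}$. If the mean of $\eta$ on $B$ is at least $1/2$, Jensen's inequality gives

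$$\tau\sum_i\eta_i^s\ge2^{-s}\tau n^d\ge2^{-s}\min\{\tau p,L^{d-s}\}\ge c\min\{\tau p,\kappa\}.$$

Otherwise, join $o$ to a uniformly chosen vertex of $B$ by a monotone lattice path that stays within distance $d$ of the straight segment. An edge at distance $j$ from $o$ can be used only if the endpoint lies in a cone of angle $O(1/(1+j))$. So it is used with probability at most $C(1+j)^{1-d}$. Averaging the change of $\eta$ along the path and applying Hölder's inequality, we obtain

$$\frac12\le C\,G(\eta)^{1/s}\Big(\sum_{j=1}^{n}j^{-(d-1)/(s-1)}\Big)^{(s-1)/s}\le C\big(G(\eta)/\kappa\big)^{1/s}.$$

Thus $G(\eta)\ge c\kappa$. □
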